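# Invariant Policies Are Distributionally Robust: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned in a few environments can fail in a new one if it relies on covariates whose relation to the reward changes. Saengkyongam, Thams, Peters and Pfister (2021) showed that invariance protects against this in contextual bandits with hidden variables. An optimal invariant policy is never worse than a constant action and, under further assumptions, maximizes the worst-case reward among all policies. In this paper, we give a short proof of their theorem. The original proof rests on two classifications of the paths in a causal graph. We replace the first by an inspection of two edges at the environment node. We avoid the second by showing that, once confounding is removed, an invariant policy can simulate any other policy. The only external result we use is the Markov property of structural causal models.

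## 1 Introduction

Decision rules are often deployed in environments other than those that produced their training data. When some variables are hidden, a covariate may predict the reward in one environment and mislead in another. A natural response is to use only sets of covariates given which the reward is independent of the environment.

Saengkyongam et al. (2021), henceforth STPP, justify this for contextual bandits. Their Theorem 1 concerns the invariant policy that performs best in the observed environments. The difficult part is to compare it with policies that are not invariant. For this, STPP first construct a largest invariant set, verifying its invariance by nested case distinctions on the paths from the environment to the reward. A second case analysis, on the paths from the remaining covariates to the reward, gives a conditional independence in environments without confounding. They then convert this independence into a bound on policy values.

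We simplify the argument in three ways. First, after discarding the covariates that no invariant set can contain, we show that every remaining path out of the environment node is blocked within two steps. Second, in an environment without confounding, the discarded covariates are functions of the retained ones and of independent noise. An invariant policy can generate them itself, so the second case analysis is unnecessary. Third, we obtain the comparison with constant actions without a largest invariant set. This also closes a small gap: the original proof of that comparison uses this set, whose existence is established only under an assumption that the comparison does not make.

Section 2 describes the model, and Section 3 states the theorem and the two lemmas behind it. Appendix B contains the complete proof.

### 1.1 Related Work

The closest work is STPP, and we know of no other proof of their theorem. Several ingredients are theirs, and we prove them again here. Our Lemma 1 condenses their Lemmas 3 and 5; for the treatment of the environment as a node, see also Dawid (2002). The largest invariant set, and the two open paths used for parts (a) and (b) of our Lemma 2, come from their Lemma 4. Our arguments replace step S.3 of that lemma, their Proposition 1(ii) and their Lemma 6.

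Discarding the descendants of certain intervened variables goes back to the stable blankets of Pfister et al. (2021), which Xiang (2026) extends to hidden variables and cycles. Proving worst-case optimality through an environment in which the other covariates are useless is an idea found in Rojas-Carulla et al. (2018) and Christiansen et al. (2022).

Later results of this kind have different hypotheses. Saengkyongam et al. (2024, Theorem 10) assume an environment in which the non-invariant covariates bring no benefit. Kühne et al. (2026, Theorem 5) study prediction, and one of their two alternative assumptions postulates the corresponding conditional independence. In the theorem of STPP, this property has to be derived from the graph.

Our two simplifications apply classical ideas. The two-edge argument is the usual argument for Markov blankets (Pearl, 1988), applied to the environment node. The simulation is the observation that a randomized transformation of a signal cannot improve a decision (Blackwell, 1953).

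## 2 A Causal Model for Bandits in Several Environments

We work in the model of STPP, with observed covariates $X=(X^1,\dots,X^d)$, hidden covariates $U=(U^1,\dots,U^p)$, an action $A$ in a finite set $\mathcal A$, and a real reward $R$. A policy is a measurable map $x\mapsto\pi(\cdot\mid x)$ into the distributions on $\mathcal A$. We write $\Pi$ for the set of all policies and $\Pi^S$ for those that depend only on $x^S$, where $S\subseteq\{1,\dots,d\}$. The policy that always plays $a$ is $\pi_a$.

**Setting 1.** Let $\mathcal E$ be a set of environments, of which a finite nonempty subset $\mathcal E^{\mathrm{obs}}$ is observed. Each $\pi\in\Pi$ and $e\in\mathcal E$ determine a structural causal model (SCM)

$$
\mathcal S(\pi,e):\quad
\begin{cases}
U:=s_e(X,U,\epsilon_U)\\
X:=h_e(X,U,\epsilon_X)\\
A:=g_\pi(X,\epsilon_A)\\
R:=r(X,U,A,\epsilon_R).
\end{cases}
$$

Each coordinate is a measurable function of some of the other coordinates and of its own noise variable. The noise variables are jointly independent, their law does not depend on $(\pi,e)$, and $g_\pi(x,\epsilon_A)$ has law $\pi(\cdot\mid x)$. Rewards are integrable, and the graph $\mathcal G$ defined below is acyclic. Finally, no extrapolation is required: for every measurable set $B$,

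$$
\mathbb P^e(X\in B)=0\ \text{ for all }e\in\mathcal E^{\mathrm{obs}}
\quad\Longrightarrow\quad
\mathbb P^e(X\in B)=0\ \text{ for all }e\in\mathcal E. \tag{1}
$$

Condition (1) is all we need from the assumption of STPP that $X$ has a density and full support in every environment. They use this assumption in the sense that the laws of $X$ have the same null sets as a common dominating measure, which implies (1); see remark (4) after their Setting 1 and the proof of their Lemma 5. Appendix C shows that the theorem would be false under a purely topological reading of full support.

The graph $\mathcal G$ has one node for each coordinate of $(X,U,A,R)$ and an environment node $E$. Its edges are as follows.

- A variable points to a covariate or to $R$ if it is an argument of that assignment in at least one environment.
- Every $X^j$ points to $A$.
- $E$ points to each covariate, observed or hidden, whose assignment varies with $e$.

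The graph $\mathcal G^S$ is obtained by deleting the edges $X^j\to A$ with $j\notin S$. The graph $\mathcal G^{\pi,e}$ is that of the single SCM $\mathcal S(\pi,e)$. We write $\perp_{\mathcal H}$ for $d$-separation in a graph $\mathcal H$ (see Appendix A).

### 2.1 Policy Values

The value of a policy in an environment and its robust value are

$$
v_e(\pi):=\mathbb E^{\pi,e}[R],\qquad V^{\mathcal E}(\pi):=\inf_{e\in\mathcal E}v_e(\pi).
$$

Let $R_a:=r(X,U,a,\epsilon_R)$. Since $R=\sum_a\mathbf 1\{A=a\}R_a$ and $\epsilon_A$ is independent of $(X,U,\epsilon_R)$, we have

$$
v_e(\pi)=\sum_{a\in\mathcal A}\mathbb E^e\big[\pi(a\mid X)\,R_a\big]. \tag{2}
$$

## 3 Robustness of Invariant Policies

The definitions and the three assumptions in this section are those of STPP.

**Definition 1 (Invariant Sets and Policies).** A set $S\subseteq\{1,\dots,d\}$ is *$d$-invariant* if $R\perp_{\mathcal G^S}E\mid X^S$. The class $\Pi_{\mathrm{inv}}$ of *$d$-invariant policies* is the union of $\Pi^S$ over all such $S$.

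**Assumption 1.** At least one set is $d$-invariant.

For a fixed $d$-invariant set, optimality carries over from the observed environments to all others.

**Lemma 1.** *Assume Setting 1. Let $S$ be $d$-invariant, and let $\pi^*$ maximize $\sum_{e\in\mathcal E^{\mathrm{obs}}}v_e(\pi)$ over $\Pi^S$. Then there is a function $m$ such that, for all $e\in\mathcal E$,*

$$
v_e(\pi^*)=\max_{\pi\in\Pi^S}v_e(\pi)=\mathbb E^e[m(X^S)].
$$

The proof is in Appendix B.1. To reach policies outside $\Pi^S$, we need to understand the covariates that invariance excludes.

**Definition 2 (Confounding Removing Environments).** A covariate $X^j$ is *strongly non-$d$-invariant* if $R\not\perp_{\mathcal G^S}E\mid X^{S\cup\{j\}}$ for every $S\subseteq\{1,\dots,d\}$. An environment $f$ is *confounding removing* if $X^j\perp_{\mathcal G^{\pi,f}}U$ for every such $X^j$ and every $\pi\in\Pi$.

Taking $S\ni j$ shows that a strongly non-$d$-invariant covariate belongs to no $d$-invariant set.

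**Assumption 2.** Every hidden covariate is a parent of $R$ in $\mathcal G$.

**Lemma 2.** *Assume Setting 1 and Assumptions 1 and 2. Then $\{1,\dots,d\}$ is the disjoint union of two sets $I$ and $N$ such that*

- *(a) every $X^j$ with $j\in N$ is strongly non-$d$-invariant;*
- *(b) no assignment of $X^I$, $U$ or $R$ has an argument in $X^N$;*
- *(c) $I$ is $d$-invariant.*

The proof is in Appendix B.2. The following example shows the ways in which $X^I$ blocks a path.

**Example 1.** Apart from the edges at $A$, let $\mathcal G$ consist of

$$
E\to X^1\leftarrow U\to R,\qquad X^1\to X^4,\qquad E\to X^2\leftarrow X^3\leftarrow U,\qquad X^2\to R.
$$

Here $N=\{1,4\}$ and $I=\{2,3\}$. The path $E\to X^1\leftarrow U\to R$ is blocked at a collider in $X^N$. The path $E\to X^2\to R$ is blocked after one step, and $E\to X^2\leftarrow X^3\leftarrow U\to R$ after two.

**Assumption 3.** For each $e\in\mathcal E$, some confounding removing $f\in\mathcal E$ satisfies $\mathbb P^f_X=\mathbb P^e_X$.

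**Theorem 1 (STPP, Theorem 1).** *Assume Setting 1 and Assumption 1, and let $\pi^*$ maximize $\sum_{e\in\mathcal E^{\mathrm{obs}}}v_e(\pi)$ over $\Pi_{\mathrm{inv}}$.*

- *(i) For all $e\in\mathcal E$, we have $\max_{a\in\mathcal A}v_e(\pi_a)\le v_e(\pi^*)$.*
- *(ii) If Assumptions 2 and 3 also hold, then $V^{\mathcal E}(\pi)\le V^{\mathcal E}(\pi^*)$ for all $\pi\in\Pi$.*

The proof is in Appendix B.3. Statement (i) holds because every class $\Pi^S$ contains the constant policies. For (ii), a policy in $\Pi^I$ imitates $\pi$ in a confounding removing environment by drawing its own copy of $X^N$.

**Remark 1.** The proof uses less than Assumption 3. It suffices that for each $e$ there is an $f\in\mathcal E$ in which no assignment of $X^N$ has a hidden argument and $\mathbb P^f_{X^I}=\mathbb P^e_{X^I}$. Thus $X^N$ may still depend on $U$ through $X^I$, and its law may differ between $e$ and $f$.

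## 4 Conclusion

The robustness theorem of STPP follows from one split of the observed covariates. The retained covariates are invariant, because they block every path from the environment that avoids the discarded ones within two steps. The discarded covariates act only as a source of randomization once confounding is removed. An optimal policy on the retained covariates therefore cannot be beaten in the worst case.

## Appendix A: $d$-separation and the Markov Property

Let $\mathcal H$ be a finite directed acyclic graph. We count each node among its own descendants. An inner node of a path is a *collider* if both adjacent edges of the path point into it. A set $Z$ *blocks* the path if some inner non-collider lies in $Z$, or if some collider has no descendant in $Z$. Otherwise the path is *open* given $Z$. For nodes $B,C\notin Z$, we write $B\perp_{\mathcal H}C\mid Z$ if $Z$ blocks every path between them, and we omit $Z$ when it is empty. For sets of nodes, this is required of every pair.

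**Markov property** (Lauritzen et al., 1990; Pearl, 2009, Theorem 1.4.1). *Suppose that each node of $\mathcal H$ is a measurable function of its parents and of its own noise variable, and that the noise variables are jointly independent. If $B\perp_{\mathcal H}C\mid Z$, then $B$ and $C$ are conditionally independent given $Z$.*

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Let $q_a(X^S)$ be a real-valued version of the conditional mean of $R_a$ given $X^S$ under the uniform mixture of the observed environments. We claim that

$$
\mathbb E^e[R_a\mid X^S]=q_a(X^S)\quad\mathbb P^e\text{-a.s., for all }e\in\mathcal E. \tag{3}
$$

Fix $e$. Draw $E$ uniformly from $\mathcal E^{\mathrm{obs}}\cup\{e\}$, independently of the noise, and run $\mathcal S(\pi_a,E)$. The Markov property for $\mathcal G^S$ gives $\mathbb E[R_a\mid X^S,E]=q(X^S)$ for some function $q$. Then $q(X^S)=q_a(X^S)$ almost surely in each observed environment, and by (1) also in $e$. This proves (3).

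Put $m:=\max_a q_a$ and, for $\pi\in\Pi^S$,

$$
\Delta_\pi(x):=m(x^S)-\sum_a\pi(a\mid x)\,q_a(x^S)\ \ge\ 0.
$$

By (2) and (3),

$$
v_e(\pi)=\mathbb E^e[m(X^S)]-\mathbb E^e[\Delta_\pi(X)]\quad\text{for all }e\in\mathcal E. \tag{4}
$$

The policy that plays the first maximizer of $a\mapsto q_a(x^S)$ lies in $\Pi^S$ and has $\Delta_\pi=0$. The optimality of $\pi^*$ therefore forces $\Delta_{\pi^*}(X)=0$ almost surely in each observed environment, and by (1) in every environment. The lemma now follows from (4). ∎

### B.2 Proof of Lemma 2

Let $K$ be the set of children of $E$ that have a hidden parent, and let $D$ be the set of their descendants in $\mathcal G^\varnothing$. Put $N:=\{j:X^j\in D\}$ and $I:=\{1,\dots,d\}\setminus N$.

**(a)** Let $X^j$ be a descendant of $k\in K$, and let $U^\ell$ be a hidden parent of $k$. By Assumption 2, every $\mathcal G^S$ contains the path $E\to k\leftarrow U^\ell\to R$. This path is open given $X^{S\cup\{j\}}$.

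**(b)** Let $S_0$ be a $d$-invariant set. By (a), $X^{S_0}$ is disjoint from $D$. If $R\in D$, there is a directed path $E\to k\to\cdots\to R$ with all inner nodes in $D$. It is open given $X^{S_0}$, a contradiction. Hence $R\notin D$, and by Assumption 2 no hidden covariate lies in $D$ either. Since no edge of $\mathcal G^\varnothing$ leaves $D$, (b) follows.

**(c)** Consider a path from $E$ to $R$ in $\mathcal G^I$. By (b), no edge of $\mathcal G^I$ leaves $X^N$. If the path meets $X^N$, then among its nodes in $X^N$, the last in a topological order is a collider. All descendants of this collider lie in $X^N$, so $X^I$ blocks the path.

Suppose now that the path avoids $X^N$, and let $E\to c$ be its first edge. The covariate $c$ is observed, since otherwise $E\to c\to R$ would be open given $X^{S_0}$. Thus $c$ lies in $X^I$ and blocks the path, unless the path begins with $E\to c\leftarrow w$. In that case the covariate $w$ is observed, because $c\notin K$. So $w$ is a non-collider in $X^I$ and blocks the path. ∎

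### B.3 Proof of Theorem 1

**(i)** Choose a $d$-invariant $S$ with $\pi^*\in\Pi^S$. Since $\Pi^S\subseteq\Pi_{\mathrm{inv}}$, Lemma 1 applies to $S$ and $\pi^*$. The claim follows because every $\pi_a$ lies in $\Pi^S$.

**(ii)** By Lemma 2(a) and (c), the set $I$ is $d$-invariant and contains every $d$-invariant set. Hence $\Pi_{\mathrm{inv}}=\Pi^I$, and Lemma 1 applies to $I$ and $\pi^*$.

Fix $\pi\in\Pi$ and $e\in\mathcal E$, and choose $f$ as in Assumption 3. In the environment $f$, no assignment of $X^N$ has a hidden argument: by Lemma 2(a), such an edge would contradict Definition 2. Solving these assignments in topological order gives

$$
X^N=\varphi(X^I,\epsilon_N)
$$

for a measurable $\varphi$, where $\epsilon_N$ collects the noise variables of $X^N$. By Lemma 2(b), the pair $(X^I,R_a)$ is a function of the other noise variables, so it is independent of $\epsilon_N$. Define $\tilde\pi\in\Pi^I$ by averaging over $\epsilon_N$:

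$$
\tilde\pi(a\mid x):=\mathbb E\Big[\pi\big(a\mid x^I,\varphi(x^I,\epsilon_N)\big)\Big].
$$

Integrating out $\epsilon_N$ in (2) gives $v_f(\pi)=v_f(\tilde\pi)$. By Lemma 1 and $\mathbb P^f_X=\mathbb P^e_X$,

$$
V^{\mathcal E}(\pi)\le v_f(\pi)=v_f(\tilde\pi)\le\mathbb E^f[m(X^I)]=\mathbb E^e[m(X^I)]=v_e(\pi^*).
$$

Taking the infimum over $e\in\mathcal E$ proves (ii). ∎

## Appendix C: The Meaning of Full Support

The following example shows that topological full support cannot replace (1).

Let $d=1$, let there be no hidden covariates, and take $\mathcal A=\{0,1\}$ and $R:=A$. Let $\epsilon_X$ be rational-valued, with positive mass at every rational number. Put $X:=\epsilon_X$ in the only observed environment and $X:=\epsilon_X+\sqrt2$ in a second environment. Both laws have topological support $\mathbb R$, and both are dominated by their average.

The set $\{1\}$ is $d$-invariant. The policy that plays $1$ exactly when $x$ is rational is optimal in the observed environment. In the second environment it has value $0$, whereas $\pi_1$ has value $1$.
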